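\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}

\begin{document}

\title{$N$-player and mean-field portfolio games with random interaction weights: instability of uniqueness in incomplete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine how far the exponential portfolio games of Hu and Zariphopoulou can be extended when both the risk tolerances and the interaction weights are random. These parameters are taken bounded, with tolerances bounded away from zero and weights uniformly below one. In their complete market, we obtain a unique equilibrium in closed form. In their incomplete market, uniqueness is unstable. If the risk premium does not vanish identically and there are at least three players, then, for any initial wealths, all constant parameters admit arbitrarily small uniform perturbations with a continuum of Nash equilibria. For suitable initial wealths, the values of two equilibria can differ by an arbitrarily large factor. We also consider markets in which unhedgeable information arrives at $n$ fixed dates. Over all such markets and initial wealths, the critical size of the perturbation for three or more players is of exact order $n^{-1/2}$. In these markets there is at most one equilibrium if there are two players, or constant tolerances, or constant weights. The results extend to common-noise mean-field games with finitely many types.
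\end{abstract}

\section{Introduction}

We study $N$-player and common-noise mean-field games (MFGs) among exponential investors who share a market and whose preferences depend on the state of the world. Our starting point is the work of Hu and Zariphopoulou \cite{HZ}, which builds on \cite{LZ}. They solve the game in an incomplete market with constant parameters, and in a complete market with random risk tolerances. In both cases, each player's interaction weight is known at the initial time. We allow this weight to be random as well, so that a player may be competitive in some states and homophilous in others. Throughout, the parameters are bounded, the tolerances are bounded away from zero, and the weights are uniformly below one.

There are two parts. The first contains the main example, set in the incomplete market of \cite{HZ}. Take any such market with a risk premium that is not identically zero, any $N\geq3$, any initial wealths and any constant parameters. We construct arbitrarily small uniform perturbations of the parameters for which the game has a continuum of equilibria (Theorem~\ref{thm:main}). For suitable initial wealths with large average, we also obtain one equilibrium whose values are close to those found in \cite{HZ}, and another that improves, or worsens, all of them by an arbitrarily large factor. The value formula of \cite{HZ} therefore has no extension, even an approximate one, that covers all initial wealths and all equilibria of nearby games.

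In the second part, we identify what this example requires. In the complete market, the equilibrium exists, is unique and has a closed form (Proposition~\ref{prop:complete}). We then let unhedgeable information arrive at $n$ fixed dates. In these markets, multiplicity needs random tolerances, random weights and at least three players (Proposition~\ref{prop:unique}). When all three are present, the smallest perturbation that can cause it, over all such markets and initial wealths, is of exact order $n^{-1/2}$ (Theorem~\ref{thm:sharp}).

To our knowledge, this instability has not been observed before. For constant weights, Espinosa and Touzi \cite{ET} proved uniqueness in complete markets. B\"auerle and G\"oll \cite{BG} reduced the game in a general common semimartingale market to single-player problems, and so obtained uniqueness whenever these are uniquely solvable. Their reduction rests on the replicability of the weighted benchmark, which a random weight destroys. Fu, Su and Zhou \cite{FSZ} allowed a weight measurable at the terminal time, in an MFG with independent stocks and a deterministic benchmark, under weak interaction. Random tolerances and weights appear for forward criteria in \cite{Park}. Tanana \cite{Tan} showed, for multiplicative criteria in complete markets, that uniqueness survives small perturbations of constant relative risk aversion. The counterexamples of Frei and dos Reis \cite{FdR} concern non-existence in a model with individual trading constraints. Here there are no constraints, and the players have the same information and beliefs.

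Our method is to follow the difference of two equilibria together with the ratio of their marginal utilities. Stock movements can change only the former, and unhedgeable news only the latter. This leads to a variant of the zigzag martingales of Burkholder \cite{Bur} and the bi-martingales of Aumann and Hart \cite{AH}, in which each player averages the news under her own pricing measure. One step borrows the perpendicular move familiar from balancing games \cite{Spe,KS}.

Section~\ref{sec:incomplete} presents the example, for the $N$-player game and for the MFG. Section~\ref{sec:complete} treats complete markets and markets with finitely many announcements. Section~\ref{sec:conclude} lists the questions that remain open.

\section{Incomplete It\^o-diffusion common market and nearly constant preferences}\label{sec:incomplete}

We introduce the game, recall its solution for constant parameters, and then construct the perturbations.

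\subsection{The $N$-player game}

Let $W,W^\perp$ be independent Brownian motions on $[0,T]$, with augmented filtration $(\F_t)$. For $\rho\in(-1,1)$, let $W^Y=\rho W+\sqrt{1-\rho^2}\,W^\perp$, with augmented filtration $(\mathcal G_t)$. There is a bond with zero interest rate and a stock with $dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_t)$. The processes $\mu$, $\sigma>0$ and $1/\sigma$ are bounded and $(\mathcal G_t)$-progressive. We set
\[
\lambda=\frac\mu\sigma,\qquad \widetilde W_t=W_t+\int_0^t\lambda_u\,du,\qquad
\frac{d\QQ}{d\PP}=Z_T=\mathcal E\Big(-\int\lambda\,dW\Big)_T .
\]
As in \cite{HZ}, a strategy $\pi$ is admissible if it is $(\F_t)$-progressive and $E_\PP\int_0^T\sigma_t^2\pi_t^2\,dt<\infty$. We then call $H=\int\pi\sigma\,d\widetilde W$ a \emph{gain process}. Since $Z_T$ and $1/Z_T$ have all moments, the H\"older and Burkholder--Davis--Gundy inequalities give two facts. Every gain process is a $\QQ$-martingale, and every $\QQ$-martingale $\int h\,d\widetilde W$ with terminal value in $L^4(\QQ)$ is a gain process.

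The wealth $X^i$ of player $i\in\mathcal I=\{1,\dots,N\}$, $N\geq2$, is $x_i\in\RR$ plus a gain process. She has risk tolerance $\delta^i_T$ and interaction weight $c^i_T$. The following is in force throughout the paper.

\begin{assump}\label{ass}
The variables $\delta_T^i,c_T^i$ are bounded and $\F_T$-measurable. There are constants with $\delta_T^i\geq\underline\delta>0$ and $\underline c\leq c_T^i\leq\bar c<1$ for all $i$.
\end{assump}

Player $i$ maximizes $E_\PP[-e^{-U^i}]$, where
\begin{equation}\label{eq:U}
U^i=\frac{X_T^i-c_T^i\bar X_T}{\delta_T^i},\qquad \bar X=\sum_{j}m_jX^j .
\end{equation}
If she adds a gain process $H$ to her wealth, $U^i$ becomes $U^i+a^iH_T$, with $a^i=(1-sc_T^i)/\delta_T^i$. Here $m_j=s=1/N$. With the MFG in mind, we will use only that $m_j>0$, $\sum_jm_j=1$ and $0\leq s\leq\frac12$. Her \emph{marginal utility} is $D^i=a^ie^{-U^i}$, and concavity gives
\begin{equation}\label{eq:concave}
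-e^{-U^i-a^iH_T}\leq-e^{-U^i}+D^iH_T .
\end{equation}

\begin{defi}\label{def:nash}
A profile $X=(X^1,\dots,X^N)$ is a Nash equilibrium if, for each $i$, the value $V^i=E_\PP[-e^{-U^i}]$ is finite and $V^i\geq E_\PP[-e^{-U^i-a^iH_T}]$ for every gain process $H$.
\end{defi}

Fix constants $\delta_i>0$ and $c_i<1$, and let
\[
\varphi=\sum_jm_j\delta_j,\quad \psi=\sum_jm_jc_j,\quad \gamma=\frac{\varphi}{1-\psi},\quad \bar\delta_i=\delta_i+\gamma c_i,\quad p_i=\frac{m_i\delta_i}{\varphi}.
\]
For $z\in\RR^N$, write $\av z=\sum_jp_jz^j$. We will use the linear change of variables $X\mapsto R=R(X)$ given by
\begin{equation}\label{eq:R}
R^i=\frac{X^i-c_i\bar X}{\delta_i},\qquad\text{for which}\qquad \bar X=\gamma\av R,\quad X^i=\delta_iR^i+\gamma c_i\av R .
\end{equation}
We put $r=R(x)$.

Next we recall the solution for these constant parameters from \cite[Section~2.1]{HZ}. There is a $(\mathcal G_t)$-progressive $\xi$ such that
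\[
M_t:=E_\QQ\Big[e^{-\frac12(1-\rho^2)\int_0^T\lambda_u^2du}\,\Big|\,\mathcal G_t\Big]
\quad\text{satisfies}\quad dM_t=\xi_tM_t\big(\rho\,d\widetilde W_t+\sqrt{1-\rho^2}\,dW_t^\perp\big).
\]
Let $\theta=\lambda+\rho\xi/(1-\rho^2)$, $G=\int\theta\,d\widetilde W$ and $v_0=M_0^{1/(1-\rho^2)}$. The equilibrium and its values are
\begin{equation}\label{eq:HZ}
X_t^{i,*}=x_i+\bar\delta_iG_t,\qquad V^{i,*}=-v_0e^{-r_i},
\end{equation}
so that $R^i(X_t^*)=r_i+G_t$. This equilibrium is unique. Indeed, as in \cite{BG}, each $R^i(X_T)$ must solve a strictly concave problem that does not involve the other players.

Computing $\log M_T$ by It\^o's formula gives
\begin{equation}\label{eq:ME}
\frac{e^{-G_T}}{v_0}=Z_T\,\mathcal E\Big(\int\frac{\xi}{\sqrt{1-\rho^2}}\,dW^\perp\Big)_T=:\frac{d\QQ^{ME}}{d\PP}.
\end{equation}
Because $M$ and $1/M$ are bounded, $\int\xi\,dW^\perp$ and $G$ are BMO martingales under $\QQ$. We use the following standard facts \cite[Chapters~2--3]{Kaz}: the stochastic exponential of a continuous BMO martingale defines an equivalent probability, and the density of each of the two measures with respect to the other is in $L^p$ for some $p>1$. Hence a random variable has all moments under $\QQ$ if and only if it has all moments under $\QQ^{ME}$. Under $\QQ^{ME}$, the processes $\widetilde W$ and $\widetilde W^\perp=W^\perp-(1-\rho^2)^{-1/2}\int\xi\,dt$ are independent Brownian motions.

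\begin{lem}[verification]\label{lem:verify}
Suppose that, for each $i$, $D^i$ is a positive constant times $e^{-G_T}L_T^i$. Suppose also that $L^i-L_0^i$ is a stochastic integral with respect to $\widetilde W^\perp$, and that $L^i>0$ and $1/L^i$ are bounded. Then $X$ is a Nash equilibrium.
\end{lem}

\begin{proof}
The values are finite by \eqref{eq:ME}. It suffices to consider gain processes $H$ with $E_\PP[e^{-U^i-a^iH_T}]<\infty$. Then $H_T^-$ has an exponential moment under $\QQ^{ME}$, and thus all moments under $\QQ$. By Doob's inequality, $\sup_tH_t^-$ has all moments under $\QQ$, and thus under $\QQ^{ME}$. The $\QQ^{ME}$-local martingale $L^iH$ is therefore bounded below by an integrable variable, so it is a supermartingale. Hence $E_\PP[D^iH_T]\leq0$, and \eqref{eq:concave} applies.
\end{proof}

We call $(\delta^i_T,c^i_T)_{i\in\mathcal I}$ an \emph{$\eps$-perturbation} if it satisfies Assumption~\ref{ass} and, for all $i$,
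\[
|\delta_T^i-\delta_i|\leq\eps\quad\text{and}\quad|c_T^i-c_i|\leq\eps\qquad\text{a.s.}
\]
We can now state the first main result.

\begin{theo}\label{thm:main}
Let $N\geq3$, $\delta_i>0$, $c_i<1$, $x\in\RR^N$ and $\eps>0$.
\begin{enumerate}
\item If $\mu$ is not zero $dt\otimes d\PP$-a.e., there is an $\eps$-perturbation with a continuum of Nash equilibria.
\item Let $b\in\RR$. For all sufficiently large $h$, the game with initial wealths $x_i+h\bar\delta_i$ has an $\eps$-perturbation with two distinct Nash equilibria, whose values satisfy
\[
\Big|\frac{V^i}{V^{i,*}}-1\Big|\leq\eps\qquad\text{and}\qquad\Big|\frac{\hat V^i}{e^{-b}V^{i,*}}-1\Big|\leq\eps,\qquad i\in\mathcal I .
\]
Here $V^{i,*}$ is the value \eqref{eq:HZ} for these initial wealths.
\end{enumerate}
\end{theo}

The proof needs a geometric lemma and a calibration of the preferences.

\subsubsection{Trades and news}

Partition $\mathcal I$ into three nonempty groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Let $w_g=\sum_{i\in\mathcal I_g}p_i$ and $w=\min_gw_g$. We identify $z\in\RR^3$ with the vector of $\RR^N$ that equals $z^g$ on $\mathcal I_g$, so that $\av z=\sum_gw_gz^g$. Set $\ell_g(z)=z^g-\av z$, and let $e_1,e_2,e_3$ be the standard basis. For $\eta\in(0,1]$, define
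\[
\cS_0=\big\{(z,k)\in\RR^3\times\RR^3:\ |k^g-z^g|<\eta|\ell_g(z)|,\ g=1,2,3\big\}.
\]
Let $\cS_{n+1}$ consist of $\cS_n$ and of all $(z,k)$ that admit one of the following moves.
\begin{itemize}
\item \emph{Trade}: both $(z+v,k)$ and $(z-v,k)$ are in $\cS_n$, for some $v\in\RR^3$.
\item \emph{News}: both $(z,k+u_+)$ and $(z,k+u_-)$ are in $\cS_n$, for some $u_\pm\in\RR^3$ such that, for each $g$, either $u_+^gu_-^g<0$ or $u_+^g=u_-^g=0$.
\end{itemize}
In the application, $z$ is the difference of two equilibria in the coordinates \eqref{eq:R}, and $k$ is the logarithm of the ratio of their marginal utilities. Constant parameters force $k=z$ at time $T$, while a perturbation allows the thin cone $\cS_0$. The next lemma shows that this cone generates the whole space.

\begin{lem}\label{lem:hull}
If $n\geq11000\,(w\eta)^{-2}$, then $\cS_{n-1}=\RR^3\times\RR^3$.
\end{lem}

\begin{proof}
By induction, every $\cS_n$ is open.

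\emph{Step 1: splicing.} Suppose that $(z,k'),(z,k'')\in\cS_n$ and $k^g\in\{k'^g,k''^g\}$ for each $g$. Then $(z,k)\in\cS_{n+1}$, by the news move to $k'+t(k'-k'')$ and $k''+t(k''-k')$ with small $t>0$. Splicing twice, we get
\begin{equation}\label{eq:splice}
(z,z+y^ge_g)\in\cS_n\ \text{ for }g=1,2,3\quad\Longrightarrow\quad(z,z+y)\in\cS_{n+2}.
\end{equation}

\emph{Step 2: degenerate points.} Suppose that $\ell_j(z)\neq0$ for some $j$ and that, for each $g$, either $|k^g-z^g|<\eta|\ell_g(z)|$ or $k^g=z^g$. Then $(z,k)\in\cS_1$. To see this, trade $v=te_j$ with small $t>0$. If $\ell_g(z)\neq0$, the strict inequality holds at $z$ and persists at $z\pm v$. If $\ell_g(z)=0$, then $g\neq j$, $k^g=(z\pm v)^g$ and $|\ell_g(z\pm v)|=w_jt>0$.

\emph{Step 3: a neighborhood of the diagonal.} Let $K=\lceil1/\eta\rceil$ and suppose that $d:=\max_g|\ell_g(z)|=|\ell_j(z)|>0$. We claim that
\begin{equation}\label{eq:walk}
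(z,z+ye_i)\in\cS_{4K^2+1}\qquad\text{for } i=1,2,3\text{ and }|y|\leq\eta wd/20 .
\end{equation}
By Step 2, we may assume that $|\ell_i(z)|\leq|y|/\eta\leq wd/20$. In particular, $i\neq j$.

Let $(Y_t)_{t=0}^{2K^2}$ be a simple symmetric random walk started at $0$ and absorbed at $\pm K$, and let $A$ be the event of absorption by time $2K^2$. The mean absorption time of the walk is $K^2$, so $\Pr(A)\geq\frac12$. Define the martingales
\[
y_t=y\,\frac{\Pr(A\mid Y_0,\dots,Y_t)}{\Pr(A)},\qquad z_t=z+(y-y_t)e_i+\frac{d}{4K}Y_te_j .
\]
Then $|y_t|\leq2|y|$ and $|y-y_t|\leq|y|$. Consequently $|\ell_j(z_t)|\geq d-d/4-|y|\geq d/2$. Since $d/(4K)<\eta d/2$, Step 2 gives
\begin{equation}\label{eq:side}
\Big(z_t,\ z_t\pm\frac d{4K}e_j\Big)\in\cS_1 .
\end{equation}

We show by backward induction that $P_t:=(z_t,z_t+y_te_i)\in\cS_{1+2(2K^2-t)}$ on every path. If the walk has been absorbed, then
\[
\eta|\ell_i(z_t)|\geq\eta\Big(\frac{wd}4-\frac{wd}{20}-\frac{wd}{20}\Big)>2|y|\geq|y_t| .
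\]
If it has not been absorbed and $t=2K^2$, then $y_t=0$. In both cases $P_t\in\cS_1$ by Step 2. In the remaining case, trade from $z_t$ to the two possible values of $z_{t+1}$. For each of them,
\[
z_t+y_te_i=z_{t+1}+y_{t+1}e_i-\frac d{4K}(Y_{t+1}-Y_t)e_j ,
\]
so the new point is a splice of $P_{t+1}$ and one of the points \eqref{eq:side} at time $t+1$. This completes the induction, and $t=0$ gives \eqref{eq:walk}.

\emph{Step 4: widening the cone.} For integers $\nu\geq0$, let
\[
Q(z)=\sum_{g<g'}(z^g-z^{g'})^2,\qquad \mathcal R_\nu=\{(z,k):\ \nu|k-z|_\infty^2<Q(z)\}.
\]
We have $Q(z)\leq3\sum_g\ell_g(z)^2\leq9d^2$. Thus \eqref{eq:splice} and \eqref{eq:walk} give $\mathcal R_{\nu_0}\subset\cS_{4K^2+3}$ for $\nu_0=\lceil3600(w\eta)^{-2}\rceil$.

Next, $\mathcal R_{\nu+1}\subset\cS_n$ implies $\mathcal R_\nu\subset\cS_{n+3}$. Indeed, let $(z,k)\in\mathcal R_\nu$, fix $i$ and put $y=k^i-z^i$. The plane $\{v^i=0\}$ contains a vector $v$ that is $Q$-orthogonal to $z$ and has $|v|_\infty=|y|$. As $v^i=0$, we have $Q(v)\geq y^2$ and $|ye_i\mp v|_\infty=|y|$. Hence
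\[
Q(z\pm v)=Q(z)+Q(v)>(\nu+1)y^2,
\]
which means that $(z\pm v,z+ye_i)\in\mathcal R_{\nu+1}$. So $(z,z+ye_i)\in\cS_{n+1}$, and \eqref{eq:splice} applies.

It follows that $\mathcal R_0=\{Q(z)>0\}\subset\cS_{4K^2+3+3\nu_0}$. If $Q(z)=0$, the trade $v=e_1$ leads into $\mathcal R_0$. Finally, $4K^2+5+3\nu_0\leq11000(w\eta)^{-2}$.
\end{proof}

For $n$ as in the lemma and any $k_0\in\RR^3$, we thus have a binary tree of moves of depth at most $n$. Its root is $(0,k_0)$, its first move is the trade $v=e_1$, and its leaves lie in $\cS_0$. At each news move, the sign condition lets us choose $q_\pm^g>0$ with
\[
\tfrac12(q_+^g+q_-^g)=1=\tfrac12\big(q_+^ge^{-u_+^g}+q_-^ge^{-u_-^g}\big).
\]
Set $L^g=1$ at the root, multiply it by $q_\pm^g$ at news moves, and leave it unchanged at trades. Put $\hat L^g=L^ge^{-k^g}$. Then $(z,L,\hat L)$ at each internal node is the average of its values at the two children. \emph{Trades change only $z$, and news changes only $(L,\hat L)$.}

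\subsubsection{Construction of the equilibria}

We parametrize preferences $(\delta,c)$ near $(\delta_i,c_i)$ by
\begin{equation}\label{eq:param}
\delta=\frac{\delta_i}{1+\alpha},\qquad c=c_i+\frac{(\alpha-\beta)\delta}{\gamma}.
\end{equation}
By \eqref{eq:R},
\begin{equation}\label{eq:exponent}
\frac{X^i-c\bar X}{\delta}=R^i+\alpha(R^i-\av R)+\beta\av R .
\end{equation}
Let $a_i=(1-sc_i)/\delta_i$ and define $f_i$ by $(1-sc)/\delta=a_ie^{f_i(\alpha,\beta)}$. The map \eqref{eq:param} is a local diffeomorphism at the origin, and $f_i(0,0)=0$. We may therefore fix $\kappa\geq2$ and $0<\eps_0<\min_i\min(1,\delta_i,1-c_i)$, depending only on $s$ and $(m_i,\delta_i,c_i)_i$, with the following properties for $0<\eps\leq\eps_0$:
\begin{equation}\label{eq:kappa}
\begin{aligned}
|\alpha|,|\beta|\leq\eps/\kappa&\quad\Longrightarrow\quad|\delta-\delta_i|,\ |c-c_i|,\ |e^{-f_i}-1|\leq\eps,\\
|\delta-\delta_i|,|c-c_i|\leq\eps&\quad\Longrightarrow\quad|\alpha|,|\beta|\leq\kappa\eps .
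\end{aligned}
\end{equation}

\begin{lem}[calibration]\label{lem:calib}
Fix a tree as above with $\eta\leq\eps_0/\kappa$. There is $\Lambda_0>0$ such that, for every leaf, every $g$, every $i\in\mathcal I_g$ and every $\Lambda\geq\Lambda_0$, the system
\begin{equation}\label{eq:calib}
f_i(\alpha,\beta)-\alpha(r_i-\av r)-\beta\Lambda=\log L^g,\qquad z^g+\alpha\ell_g(z)+\beta\av z=k^g
\end{equation}
has a solution $(\alpha,\beta)\in(-\eta,\eta)^2$ that is continuous in $\Lambda$. The number $\Lambda_0$ depends on $x$ only through the differences $r_i-\av r$.
\end{lem}

\begin{proof}
With $u=1/\Lambda$, the first equation reads $\beta=u\,(f_i(\alpha,\beta)-\alpha(r_i-\av r)-\log L^g)$. At $u=0$, the system is solved by $\beta=0$ and $\alpha=(k^g-z^g)/\ell_g(z)$. Since the leaf is in $\cS_0$, we have $\ell_g(z)\neq0$ and $|\alpha|<\eta$. The Jacobian determinant in $(\alpha,\beta)$ at this point is $\pm\ell_g(z)$. We apply the implicit function theorem to each of the finitely many leaves and players.
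\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps\leq\eps_0$, and we take $\eta=\eps/\kappa$. We use the tree with $k_0=0$ for assertion 1, and with $k_0=(b,b,b)$ for assertion 2.

\emph{Step 1: the starting event.} For $t_0\in[0,T)$, let
\[
\Omega_0=\{\av r+G_{t_0}\geq\Lambda_0+1\}.
\]
In assertion 2, the shift of the initial wealths adds $h$ to every $r_i$ and does not affect $\Lambda_0$. We take $t_0=0$, and then $\Omega_0=\Omega$ for large $h$.

In assertion 1, $\theta$ does not vanish a.e. Otherwise \eqref{eq:ME} would give $\QQ^{ME}=\PP$, and hence $\lambda=0$. Choose $t_0\in(0,T)$ with $\PP(\int_0^{t_0}\theta_t^2dt>0)>0$. Write $W=\rho W^Y+\sqrt{1-\rho^2}\,W'$ with $W'$ independent of $W^Y$. Given $\mathcal G_T$, the variable $G_{t_0}$ is Gaussian under $\PP$, with variance $(1-\rho^2)\int_0^{t_0}\theta_t^2dt$. Thus $\PP(\Omega_0)>0$.

\emph{Step 2: running the tree.} The stopping times
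\[
\tau_j=\inf\{t\geq t_0:|G_t-G_{t_0}|\geq1-1/j\}\wedge\big(T-(T-t_0)/j\big),\qquad j\geq1,
\]
increase strictly from $t_0$ to a limit $\tau\leq T$. Choose constants $\chi_j$ with $\PP(\chi_j^2(\tau_{j+1}-\tau_j)<1)\leq2^{-j}$, and let $\chi=\chi_j$ on $(\tau_j,\tau_{j+1}]$. On $[t_0,\tau)$, set $B=\int_{t_0}^\cdot\chi\,d\widetilde W$ and $B^\perp=\int_{t_0}^\cdot\chi\,d\widetilde W^\perp$. By the Borel--Cantelli lemma, their quadratic variations diverge at $\tau$. Both processes are therefore unbounded as $t\uparrow\tau$.

On $\Omega_0$, start at the root at time $t_0$. Suppose that an internal node with label $\Xi=(z,L,\hat L)$ and children $\Xi_\pm$ is reached at time $\varsigma<\tau$. If its move is a trade, set
\[
\Xi_t=\Xi+\tfrac12(\Xi_+-\Xi_-)(B_t-B_\varsigma)
\]
until $B_t-B_\varsigma$ hits $\pm1$, at which time the child $\Xi_\pm$ is reached. For a news move, do the same with $B^\perp$. A leaf is reached at a stopping time $\tau^*<\tau$, after which the process is frozen. Before $t_0$, and at all times off $\Omega_0$, it keeps its root value. Off $\Omega_0$ we set $\tau^*=t_0$.

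The components of $z_t$ are then bounded gain processes. Those of $L_t$ and $\hat L_t$ satisfy the conditions on $L^i$ in Lemma~\ref{lem:verify}.

\emph{Step 3: preferences and strategies.} On $\Omega_0$ we have $\Lambda:=\av r+G_{\tau^*}\geq\Lambda_0$. Let $(\alpha^i,\beta^i)$ be the solution of \eqref{eq:calib} for this $\Lambda$ and the leaf reached. Off $\Omega_0$, let $\alpha^i=\beta^i=0$. Through \eqref{eq:param} and \eqref{eq:kappa}, this defines an $\F_{\tau^*}$-measurable $\eps$-perturbation. For $i\in\mathcal I_g$, define
\begin{align}
X_t^i&=X^{i,*}_{t\wedge\tau^*}+\Big(\delta_T^i+c_T^i\frac{\sum_jm_j\delta_T^j}{1-\sum_jm_jc_T^j}\Big)(G_t-G_{t\wedge\tau^*}),\notag\\
\hat X_t^i&=X_t^i+\delta_iz_t^g+\gamma c_i\av{z_t}.\label{eq:Xhat}
\end{align}
Both profiles are admissible. The trading after $\tau^*$ contributes exactly $G_T-G_{\tau^*}$ to \eqref{eq:U}. Thus \eqref{eq:exponent} and the second equation in \eqref{eq:calib} give, on $\Omega_0$,
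\[
U^i=r_i+G_T+\alpha^i(r_i-\av r)+\beta^i\Lambda,\qquad \hat U^i=U^i+k^g,
\]
where $k$ is taken at the leaf. The first equation in \eqref{eq:calib} now yields
\begin{equation}\label{eq:D}
D^i=a_ie^{-r_i-G_T}L_T^g,\qquad \hat D^i=a_ie^{-r_i-G_T}\hat L_T^g .
\end{equation}
In assertion 1, these identities also hold off $\Omega_0$, where $z=0$ and $L^g=\hat L^g=1$. By Lemma~\ref{lem:verify}, both $X$ and $\hat X$ are equilibria. Their paths differ a.s.\ on $\Omega_0$, because of the first trade.

\emph{Step 4: conclusion.} In assertion 1, take any $A\in\F_{t_0}$ with $A\subset\Omega_0$. The profile $1_A\hat X+1_{A^c}X$ is admissible and satisfies \eqref{eq:D} with $1_A\hat L+1_{A^c}L$. Since $L=\hat L$ up to time $t_0$, Lemma~\ref{lem:verify} applies again. As $\F_{t_0}$ is atomless, we obtain a continuum of equilibria.

In assertion 2, \eqref{eq:ME} and \eqref{eq:D} give
\[
V^i=V^{i,*}E_{\QQ^{ME}}\big[e^{-f_i(\alpha^i,\beta^i)}L_T^g\big],\qquad
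\hat V^i=V^{i,*}E_{\QQ^{ME}}\big[e^{-f_i(\alpha^i,\beta^i)}\hat L_T^g\big].
\]
The $\QQ^{ME}$-means of $L^g_T$ and $\hat L^g_T$ are $1$ and $e^{-b}$, and \eqref{eq:kappa} completes the proof.
\end{proof}

\begin{rem}
The theorem covers competitive, homophilous and mixed populations. Taking $c_i=0$ shows that no bound on the strength of the interaction, by itself, ensures uniqueness. In assertion 1, the equilibria differ only on $\Omega_0$, whose probability may be very small. In assertion 2, they differ almost surely and, for large $b$, every player strictly prefers $\hat X$.
\end{rem}

\subsection{The common-noise MFG}\label{sec:mfg}

We use the formulation of \cite{HZ,LZ} with finitely many types. At time $0$, the representative player learns her type $\iota\in\{1,\dots,N\}$, which is independent of the market and has $\PP(\iota=i)=m_i>0$. Her data are $(x_\iota,\delta_T^\iota,c_T^\iota)$. A strategy amounts to one admissible strategy for each type, and the benchmark is
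\[
E_\PP[X_T^\iota\mid\F_T]=\sum_jm_jX_T^j=\bar X_T .
\]
A mean-field equilibrium is a strategy that is optimal, with finite value for each type, when the benchmark it generates is held fixed. This is Definition~\ref{def:nash} with $s=0$, a case that the proofs above include. We have thus shown the following.

\begin{prop}
Both assertions of Theorem~\ref{thm:main} hold for the MFG with $N\geq3$ types.
\end{prop}

The unperturbed types may all coincide. The instability thus occurs even for a homogeneous population, once it is split into three classes.

\section{Complete common market and markets with finitely many announcements}\label{sec:complete}

We now limit the unhedgeable information, in order to see which features of the example are needed and how small the perturbation can be.

\subsection{The market and the first-order conditions}

Fix $n\geq0$ and dates $0=t_0<t_1<\dots<t_{n+1}=T$. Let $(\zeta_1,\dots,\zeta_n)$ be a family of random elements that is independent of $W$. In this section, $(\F_t)$ is the augmented filtration generated by $W$ and by the $\zeta_l$ with $t_l\leq t$. For instance, $\zeta_l$ may be the path of $W^\perp$ up to $t_l$. The processes $\mu$, $\sigma>0$ and $1/\sigma$ are bounded and $(\F_t)$-progressive. The measure $\QQ$, the gain processes and the game are defined as before. We call this a \emph{market with $n$ announcements}. For $n=0$, it is the complete market of \cite[Section~3]{HZ}.

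We write $\F_{t_{l+1}-}=\F_{t_l}\vee\sigma(W_u:u\leq t_{l+1})$.

\begin{lem}\label{lem:foc}
For a Nash equilibrium, let $L_l^i=E_\QQ[D^i/Z_T\mid\F_{t_l}]$. Then
\[
L_l^i=E_\QQ[L_{l+1}^i\mid\F_{t_{l+1}-}],\qquad l=0,\dots,n .
\]
\end{lem}

\begin{proof}
Let $F$ be bounded and $\F_{t_{l+1}-}$-measurable. By martingale representation between the two dates, $F-E_\QQ[F\mid\F_{t_l}]=H_T$ for a bounded gain process $H$. Differentiating the criterion in the direction $H$ gives $E_\PP[D^iH_T]=0$. This says that $E_\QQ[L^i_{l+1}F]=E_\QQ[L_l^iF]$.
\end{proof}

\subsection{The $N$-player game in the complete market}

The map $X_T\mapsto(U^i)_i$ in \eqref{eq:U} is linear. Its inverse is the bounded random matrix $\Phi$ given by
\[
(\Phi u)^i=\delta_T^iu^i+c_T^i\,\frac{\sum_jm_j\delta_T^ju^j}{1-\sum_jm_jc_T^j}.
\]

\begin{prop}\label{prop:complete}
Let $n=0$ and $h^i=\log(a^i/Z_T)$. Under Assumption~\ref{ass}, the matrix $E_\QQ[\Phi]$ is invertible and there is exactly one Nash equilibrium. With $k=E_\QQ[\Phi]^{-1}(x-E_\QQ[\Phi h])$, it is given by
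\[
X_t=E_\QQ[\Phi(k+h)\mid\F_t],\qquad V^i=-e^{-k^i}E_\QQ[1/a^i].
\]
\end{prop}

\begin{proof}
Suppose that $k\neq0$ and that $Y=\Phi k$ has $E_\QQ[Y]=0$. If all $k^i\geq0$, or all $k^i\leq0$, then $\bar Y$ has a fixed strict sign, which is impossible. Otherwise, $P=\{i:k^i>0\}$ and its complement are nonempty. We have $Y^i-\bar Y=\delta_T^ik^i-(1-c_T^i)\bar Y$ and
\[
F:=\sum_{i\in P}m_i(Y^i-\bar Y)=-\sum_{i\notin P}m_i(Y^i-\bar Y).
\]
The first expression is positive on $\{\bar Y\leq0\}$, and the second is positive on $\{\bar Y>0\}$. This contradicts $E_\QQ[F]=0$, so $E_\QQ[\Phi]$ is invertible.

By Lemma~\ref{lem:foc}, $D^i/Z_T$ is constant at any equilibrium. Equivalently, $X_T=\Phi(k+h)$ for some $k\in\RR^N$, and the condition $E_\QQ[X_T]=x$ determines $k$. Conversely, this $X_T$ has all moments and is therefore admissibly replicable. For every gain process, $E_\PP[D^iH_T]=e^{-k^i}E_\QQ[H_T]=0$, so \eqref{eq:concave} shows that $X$ is an equilibrium. The values follow from $e^{-U^i}=e^{-k^i}Z_T/a^i$.
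\end{proof}

\subsection{The $N$-player game with $n$ announcements}

Let $X$ and $\hat X$ be two equilibria, with $L$ and $\hat L$ as in Lemma~\ref{lem:foc}. Set $\Delta_l=\hat X_{t_l}-X_{t_l}$ and $k_l^i=\log(L_l^i/\hat L_l^i)$. Then
\begin{equation}\label{eq:pair}
\Delta_0=0,\qquad\Delta_l=E_\QQ[\Delta_{l+1}\mid\F_{t_l}],\qquad k_{n+1}^i=\frac{\Delta_{n+1}^i-c_T^i\bar\Delta_{n+1}}{\delta_T^i}.
\end{equation}
Call a Borel set $\Gamma\subset\RR^N\times\RR^N$ \emph{rectangular} if $\{k:(\Delta,k)\in\Gamma\}$ is a product of intervals for every $\Delta$.

\begin{lem}\label{lem:rect}
If $\Gamma$ is rectangular and $(\Delta_{l+1},k_{l+1})\in\Gamma$ a.s., then $(\Delta_{l+1},k_l)\in\Gamma$ a.s.
\end{lem}

\begin{proof}
Wealth is continuous, so $\Delta_{l+1}$ is $\F_{t_{l+1}-}$-measurable. By Lemma~\ref{lem:foc},
\[
e^{-k_l^i}=\frac{E_\QQ[L_{l+1}^ie^{-k_{l+1}^i}\mid\F_{t_{l+1}-}]}{E_\QQ[L_{l+1}^i\mid\F_{t_{l+1}-}]} .
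\]
Given $\F_{t_{l+1}-}$, the variable $k_{l+1}^i$ lies in a fixed interval. The right-hand side is a weighted average of $e^{-k^i_{l+1}}$, so $k_l^i$ lies in the same interval.
\end{proof}

\begin{prop}\label{prop:unique}
Under Assumption~\ref{ass}, a market with $n$ announcements has at most one Nash equilibrium in each of the following cases:
\begin{enumerate}
\item the weights $c_T^i$ are deterministic;
\item the risk tolerances $\delta_T^i$ are deterministic;
\item $N=2$.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to find a rectangular $\Gamma$ with three properties: it contains $(\Delta_{n+1},k_{n+1})$ a.s.; its sections $\{\Delta:(\Delta,k)\in\Gamma\}$ are convex; and, on $\Gamma$, $\Delta=0$ if and only if $k=0$. Indeed, the mean of a distribution carried by a convex subset of $\RR^N$ belongs to that subset. Hence Lemma~\ref{lem:rect}, \eqref{eq:pair} and backward induction place both $(\Delta_{l+1},k_l)$ and $(\Delta_l,k_l)$ in $\Gamma$. Then $\Delta_l=0$ implies $k_l=0$, which implies $\Delta_{l+1}=0$. Therefore $\hat X_T=X_T$, and so $\hat X=X$.

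In case 1, take $\Gamma=\{\sgn k^i=\sgn(\Delta^i-c_T^i\bar\Delta)\text{ for all }i\}$. (This case also follows from the reduction in \cite{BG}.)

In case 2, take $\Gamma=\{\Delta^i-\delta_T^ik^i\in[\underline c,\bar c]\,\bar\Delta\text{ for all }i\}$. Averaging gives $\sum_im_i\delta_T^ik^i\in[1-\bar c,1-\underline c]\,\bar\Delta$. Thus $k$ determines the sign of $\bar\Delta$, and each section is defined by linear inequalities. If $k=0$, then $\bar\Delta=0$ and hence $\Delta=0$. The converse is clear.

In case 3, put $u=\bar\Delta$ and $v=\Delta^1-\Delta^2$. At time $T$,
\[
\delta_T^1k^1=(1-c_T^1)u+m_2v,\qquad\delta_T^2k^2=(1-c_T^2)u-m_1v .
\]
Take $\Gamma=\{k^1\in(0,\infty)u+(0,\infty)v,\ k^2\in(0,\infty)u-(0,\infty)v\}$. For $k$ with signs $(+,+)$, $(+,-)$, $(+,0)$, $(0,+)$ and $(0,0)$, the sections are, respectively,
\[
\{u>0\},\quad\{v>0\},\quad\{u>0,v>0\},\quad\{u>0,v<0\},\quad\{0\}.
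\]
The remaining sections are their reflections through the origin.
\end{proof}

The second main result shows that the order $\eta^{-2}$ in Lemma~\ref{lem:hull} is the right one. The constants $\eps_0$, $\kappa$ and $w$ are those of Section~\ref{sec:incomplete}. They do not depend on $n$, on the market or on the initial wealths.

\begin{theo}\label{thm:sharp}
Fix $\delta_i>0$ and $c_i<1$, and let $0<\eps\leq\eps_0$.
\begin{enumerate}
\item If $(n+1)\eps^2<1/(10\kappa^2)$, then every $\eps$-perturbation has at most one Nash equilibrium, in every market with $n$ announcements and for all initial wealths.
\item If $N\geq3$ and $n\eps^2\geq11000\,\kappa^2/w^2$, then there are a market with $n$ announcements, initial wealths and an $\eps$-perturbation with at least two Nash equilibria.
\end{enumerate}
\end{theo}

\begin{proof}
1. Let $z_l=R(\Delta_l)$ and $\|z\|^2=\sum_ip_i(z^i)^2$. For $\nu>0$, consider the rectangular sets
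\[
\Gamma_\nu=\big\{(z,k):\ \nu(k^i-z^i)^2\leq(z^i)^2+\|z\|^2\text{ for all }i\big\}.
\]
By \eqref{eq:exponent} and \eqref{eq:kappa}, we have $|k^i-z^i|\leq\kappa\eps(|z^i|+2\|z\|)$ at time $T$. Hence $(z_{n+1},k_{n+1})\in\Gamma_{\nu_*}$, where $\nu_*=1/(5\kappa^2\eps^2)>2(n+1)$.

Suppose that $(z_{l+1},k_{l+1})\in\Gamma_\nu$ with $\nu>2$. Lemma~\ref{lem:rect} gives $(z_{l+1},k_l)\in\Gamma_\nu$. Averaging the defining inequalities with the weights $p_i$ yields $\nu\|k_l-z_{l+1}\|^2\leq2\|z_{l+1}\|^2$, and so
\begin{equation}\label{eq:bound}
\big(1-\sqrt{2/\nu}\big)\|z_{l+1}\|\leq\|k_l\| .
\end{equation}
In particular, the conditional variances $\Sigma^i=\mathrm{Var}_\QQ(z_{l+1}^i\mid\F_{t_l})$ are finite. Taking conditional expectations in the defining inequalities, we get
\[
\nu(k_l^i-z_l^i)^2+(\nu-1)\Sigma^i\leq(z_l^i)^2+\|z_l\|^2+\av\Sigma .
\]
Averaging over $i$ gives $(\nu-2)\av\Sigma\leq2\|z_l\|^2$. Substituting this back,
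\[
\nu(k_l^i-z_l^i)^2\leq(z_l^i)^2+\frac{\nu}{\nu-2}\|z_l\|^2,
\]
and thus $(z_l,k_l)\in\Gamma_{\nu-2}$. Since $\nu_*>2(n+1)$, this step applies for $l=n,\dots,0$, and all the indices remain positive. Now $z_l=0$ implies $k_l=0$, which implies $z_{l+1}=0$ by \eqref{eq:bound}. As $z_0=0$, the two equilibria coincide.

2. Take $\mu=0$ and $\sigma=1$, and let the $\zeta_l$ be independent fair signs. With $\eta=\eps/\kappa$, Lemma~\ref{lem:hull} provides a tree of depth at most $n$, with root $(0,0)$ and first trade $e_1$. Let $\Lambda_0$ be given by Lemma~\ref{lem:calib} for $r_i-\av r=0$. Take $x_i=\Lambda_0\bar\delta_i$, so that $r_i=\Lambda_0$ for all $i$.

We perform the $l$-th move during $(t_{l-1},t_l]$. For a trade, we add $v\,E_\PP[\sgn(W_{t_l}-W_{t_{l-1}})\mid\F_t]$ to $z$. For a news move, we pass to the child $\zeta_l$ at time $t_l$. Define the preferences by \eqref{eq:calib} at the leaf reached, with $\Lambda=\Lambda_0$. Let $X\equiv x$, and define $\hat X$ by \eqref{eq:Xhat}. The computation leading to \eqref{eq:D} holds with $G=0$.

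Each of $L_T^g$ and $\hat L_T^g$ has the form $1+\sum_lF_l\zeta_l$, with $F_l$ bounded and $\F_{t_{l-1}}$-measurable. Any gain process $H$ is a continuous $\PP$-martingale, and $\zeta_l$ is independent of $\F_{t_l-}$. Hence $E_\PP[F_l\zeta_lH_T]=E_\PP[F_l\zeta_lH_{t_l}]=0$. It follows that $E_\PP[D^iH_T]=E_\PP[\hat D^iH_T]=0$, and \eqref{eq:concave} shows that $X$ and $\hat X$ are both equilibria.
\end{proof}

In the first of these equilibria, nobody invests. In the second, the same risk-averse players trade a stock that carries no risk premium.

\subsection{The common-noise MFG}

The arguments of this section also allow $s=0$ and arbitrary masses $m_i$. By the identification in Section~\ref{sec:mfg}, they prove the following.

\begin{prop}
Propositions~\ref{prop:complete} and \ref{prop:unique} and Theorem~\ref{thm:sharp} hold for the MFG with $N$ types, with $a^i=1/\delta_T^i$.
\end{prop}

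\section{Conclusions and future research directions}\label{sec:conclude}

Under Assumption~\ref{ass}, the two models of \cite{HZ} respond very differently to random interaction weights. The complete-market solution extends in closed form. In the incomplete market with a nonzero risk premium and three or more players, no uniform neighborhood of the constant parameters preserves uniqueness. With $n$ announcements, uniqueness holds for all markets and initial wealths in a neighborhood whose radius is of exact order $n^{-1/2}$.

Several questions remain. Proposition~\ref{prop:unique} and the first part of Theorem~\ref{thm:sharp} do not assert existence, and we do not know whether a small perturbation can leave the game of Section~\ref{sec:incomplete} without any equilibrium. Uniqueness for two players, or for constant tolerances, is proved here only for finitely many announcements. Finally, our perturbations depend on the path of the market. It would be of interest to know whether smooth functions of the terminal stock price and factor can produce the same instability.

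\end{document}
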